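\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mesh}{\mathcal{T}_h}
\newcommand{\sub}{\mathcal{S}_h}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcM}{\mathcal{M}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\crl}{curl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\title{Nodal Auxiliary Space Preconditioners for\\ Facet and Edge Elements on Anisotropic Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

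\begin{document}
\maketitle

\begin{abstract}
We extend the Hiptmair--Xu theory to unstructured meshes in 2D and 3D in which all elements may have arbitrarily high aspect ratios. We assume the maximum angle condition and that touching simplices have comparable diameters. For facet and edge elements of lowest order, we derive a discrete regular decomposition. It shows that the nodal auxiliary space preconditioner, with a block smoother acting on lower-dimensional parts of the mesh, has a condition number bounded independently of the mesh size, the aspect ratios, and the constant weight of the mass term. If each simplex has at most one short edge, as is always the case in 2D, then one diagonally dominant matrix can replace the blocks. On such meshes, even Jacobi smoothing suffices once the degree of the nodal space is raised. The results carry over to virtual elements built on a subtessellation, under a cellwise interpolation bound that we verify for stretched polygons and prisms. Finally, an example in 2D shows that the usual combination of linear nodal fields and Jacobi smoothing is not robust.
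\end{abstract}

\section{Introduction}\label{sec:intro}

Thin elements are the natural way to resolve geological layers, skin effects, and edge singularities. They are also one of the attractions of the Virtual Element Method (VEM), which accepts general polytopal grids. For problems posed in $H^{\dive}$ and $H^{\crl}$, such meshes call for a solver whose performance does not depend on the aspect ratios.

The standard solver for these problems is the nodal auxiliary space preconditioner of Hiptmair and Xu \cite{HX}, which combines a smoother with a few nodal elliptic problems. Its analysis rests on a discrete regular decomposition and assumes shape regularity \cite{HX,GNV}. Boon and Nilsson \cite{BN} generalized it to facet and edge virtual elements on regular, quasi-uniform meshes of convex cells. They also observed in 2D that a layer of very thin cells leaves the iteration counts essentially unchanged, and they raised the prospect that the preconditioner handles a much wider class of grids.

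In this work, we investigate that prospect for meshes with arbitrarily many thin elements. We replace shape regularity by two conditions: the maximum angle condition, and comparability of the \emph{diameters} of touching simplices (Assumption~\ref{ass:mesh}). No tensor product structure is needed. The thickness and orientation of the elements may jump, and any number of them may meet at a node. For virtual elements, we impose these conditions on a subtessellation and add a local bound on the interpolant (Assumption~\ref{ass:cells}).

We are not aware of an earlier bound for the Hiptmair--Xu preconditioner that is uniform on such a class. The preconditioner is used on stretched grids in low-order-refined solvers, where its robustness is assessed numerically \cite{Qin}. Cao, Chen, and Guo \cite{CCG3} combined it with a block smoother around an interface and reported robustness in experiments. Solvers for unfitted discretizations of the de Rham complex are developed in \cite{BM}. Line smoothers are a classical remedy for anisotropy, with analyses that exploit product structure \cite{AS,BH}. Two different reductions to scalar problems should also be mentioned: hybridization for $H^{\dive}$ \cite{DKLTV}, and the solver of \cite{Cohen} for combinatorial $1$-Laplacians of collapsible complexes. Our Cl\'ement interpolant follows the idea of Rand \cite{Rand} to average over round patches that ignore the mesh. Anisotropic interpolation estimates for facet and edge elements can be found in \cite{AD,AADL,BCD}.

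Under the assumptions above, and for lowest order elements, our main contributions are the following:
\begin{itemize}
\item We derive a regular decomposition that is stable uniformly in the mesh size, the aspect ratios, and the constant weight $\tau>0$ of the mass term (Theorem~\ref{thm:decomp}). With a geometric block smoother, it yields a preconditioner that is robust in the same sense (Theorem~\ref{thm:block}). Both flat and needle-shaped elements are covered.
\item If each simplex has at most one short edge, we show that all anisotropy can be left to scalar solvers (Theorem~\ref{thm:flat}). In particular, for edge elements it suffices to keep the Jacobi smoother and use \emph{quadratic} nodal fields. A second variant uses only diagonally dominant matrices and gives a solver of nearly linear cost (Corollary~\ref{cor:cost}).
\item We show that some modification is necessary. On a family of convex polygonal meshes satisfying our assumptions, the additive preconditioner of \cite{BN} with Jacobi smoothing has a condition number that grows at least linearly with the aspect ratio. Blocks of bounded size and overlap do not help (Theorem~\ref{thm:lower}).
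\end{itemize}

The main difficulty concerns edge elements in 3D. The usual proof requires the edge interpolant to be bounded on $H^1$ fields with discrete curl. On flat tetrahedra, this fails even for gradients, by the example of Shenk \cite{Shenk}. We use instead that, under the maximum angle condition, the nodes of the \emph{entire} mesh stay away from most of each element. A piecewise constant curl therefore cannot concentrate near the nodes, and this controls the edge moments of a suitable potential.

The remainder is organized as follows. Section~\ref{sec:prelim} introduces the spaces and the local estimates, and Section~\ref{sec:decomp} proves the regular decomposition. The preconditioners are constructed and analyzed in Section~\ref{sec:precond}. Section~\ref{sec:test} contains the counterexample, and Section~\ref{sec:conclusion} the conclusions.

\section{Preliminaries and notation}\label{sec:prelim}

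\subsection{Continuous function spaces and model problem}

Let $\Omega\subset\RR^n$, $n\in\{2,3\}$, be a contractible polytopal domain whose boundary is locally a Lipschitz graph, scaled so that $\diam\Omega=1$. We write $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_1$, and $|\cdot|_1$ for the $L^2$, $L^\infty$, and $H^1$ norms and the $H^1$ seminorm. A further subscript indicates a subdomain, and $\avg_D$ is the mean over $D$.

Let $(V^\bullet,d)$ be the de Rham complex, so that $V^0=H^1$, $V^{n-1}=H^{\dive}$, $V^n=L^2$, and $V^1=H^{\crl}$ if $n=3$. We identify its elements with differential forms and set $\|v\|_{V^k}^2:=\|v\|^2+\|dv\|^2$. The boundary conditions are either natural or essential on all of $\partial\Omega$. We let $W:=[H^1(\Omega)]^n$ in the first case and $W:=[H_0^1(\Omega)]^n$ in the second. All discrete spaces inherit the boundary conditions.

For $0<k<n$ and a constant $\tau>0$, the model problem is the projection problem associated with the norm
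\begin{equation}\label{eq:A}
\|v\|_A^2:=\tau\|v\|^2+\|dv\|^2 .
\end{equation}
We use two known results.

\begin{lemma}[Continuous regular decomposition \cite{CM,HX}]\label{lem:cont}
For $v\in V^k$, $0<k<n$, there exist $\psi\in W$ and $p\in V^{k-1}$ with $v=\psi+dp$ and $\|\psi\|_1\le C_\Omega\|dv\|$.
\end{lemma}

\begin{lemma}[Regularized Poincar\'e operator \cite{CM,IL}]\label{lem:poincare}
Let $O$ be a domain of diameter at most $\rho$ that is star-shaped with respect to a ball $D$ of radius $\vartheta\rho$. Let $\mcK$ be the classical Poincar\'e operator, averaged over base points in $D$ with a scaled smooth bump function. For forms $u$ of positive degree, we have $u=\mcK du+d\mcK u$ whenever $u,du\in L^2(O)$, and
\begin{equation}\label{eq:K}
\rho^{-1}\|\mcK u\|_O+|\mcK u|_{1,O}\le C_\vartheta\|u\|_O,\qquad
|\mcK u(x)|\le C_\vartheta\int_O\frac{|u(y)|}{|x-y|^{n-1}}\,dy .
\end{equation}
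The value $\mcK u(x)$ depends only on the values of $u$ on the segments from $D$ to $x$.
\end{lemma}

\subsection{The mesh and the finite element spaces}

Let $\sub$ be a conforming mesh of $\Omega$ by closed simplices $T$. Let $h_T:=\diam T$, and let $h$ be the piecewise constant function with these values. We denote the unit tangent of an edge $e$ by $t_e$ and the hat function of a node $a$ by $\lambda_a$.

\begin{assumption}\label{ass:mesh}
There is a constant $\gamma\ge2$ such that:
\begin{enumerate}
\item For every $T\in\sub$ and $z\in\RR^n$, we have $|z|\le\gamma\max_{e\subset T}|z\cdot t_e|$.
\item If $T\cap T'\neq\emptyset$, then $h_T\le\gamma h_{T'}$.
\end{enumerate}
\end{assumption}

The first condition is Jamet's form of the maximum angle condition. It is equivalent to bounding all face and dihedral angles away from $\pi$ \cite[Prop.~1.1]{Rand}. Assumption~\ref{ass:mesh} is in force throughout. The constants hidden in $\lesssim$ and $\eqsim$ depend only on $\Omega$, on $\gamma$, and on parameters that are explicitly fixed. They never depend on $\tau$.

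Let $U_h^k\subset V^k$ be the Whitney forms on $\sub$, that is, the lowest order Lagrange, N\'ed\'elec, Raviart--Thomas, and piecewise constant spaces. For an oriented $k$-dimensional entity $\sigma$, we write
\[
v_\sigma:=\int_\sigma v,\qquad \bar v_\sigma:=v_\sigma/|\sigma| .
\]
The canonical interpolant $I^k$ onto $U_h^k$ preserves the degrees of freedom $v_\sigma$ and commutes with $d$. The complex $(U_h^\bullet,d)$ is exact at $0<k<n$. The auxiliary nodal space $W_h\subset W$ consists of the continuous, piecewise linear vector fields. We use the norms
\begin{equation}\label{eq:norms}
\|\psi\|_W^2:=\tau\|\psi\|^2+\|(1+\tau h^2)^{1/2}\nabla\psi\|^2,\qquad
\|v\|_*^2:=\|v\|_A^2+\|h^{-1}v\|^2 .
\end{equation}
The term $\tau h^2$ can be omitted if $\tau h^2\lesssim1$ or if the mesh is shape regular.

\subsection{Useful inequalities on a simplex}

By affine equivalence, $\|u\|_T\eqsim|T|^{1/2}\|u\|_{\infty,T}$ for polynomials of bounded degree. We use this without further mention. The angle condition gives, for every Lipschitz function $f$,
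\begin{equation}\label{eq:lip}
|\nabla I^0f|=\Big|\sum_{a\in T}f(a)\nabla\lambda_a\Big|\le\gamma\|\nabla f\|_{\infty,T}\quad\text{on }T .
\end{equation}
A Whitney $k$-form satisfies
\begin{equation}\label{eq:koszul}
v(x)-v(y)=\tfrac1{k+1}\,(x-y)\,\lrcorner\,dv,\qquad x,y\in T,
\end{equation}
where $\lrcorner$ denotes contraction. Restricting \eqref{eq:koszul} to a face, and combining it with the angle condition, respectively, we obtain
\begin{align}
\diam(\sigma)\,|\overline{dv}_\sigma|&\lesssim\|v\|_{\infty,T}&&\text{for each $(k+1)$-face $\sigma$ of $T$},\label{eq:inverse}\\
\|v\|_{\infty,T}&\lesssim\max_{e\subset T}|\bar v_e|+h_T\|dv\|_{\infty,T}&&\text{for }k=1.\label{eq:edges}
\end{align}

We will localize functions by scaling their degrees of freedom. If $\chi$ is a symmetric function of $k+1$ points, then $\chi\star v$ denotes the Whitney form with $(\chi\star v)_\sigma=\chi(a_0,\dots,a_k)v_\sigma$ for $\sigma=[a_0,\dots,a_k]$.

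\begin{lemma}[Local stability]\label{lem:local}
Let $0<k<n$ and $T\in\sub$.
\begin{enumerate}
\item If $u$ is affine, or if $k=n-1$ and $u\in[H^1(T)]^n$, then
\[
\|I^ku\|_T\lesssim\|u\|_T+h_T|u|_{1,T},\qquad\|dI^ku\|_T\le\|du\|_T .
\]
\item Let the symmetric function $\chi$ be a sum of boundedly many products $\theta_0(x_0)\cdots\theta_k(x_k)$, where $\|\theta_j\|_{\infty,T}+h_T\|\nabla\theta_j\|_{\infty,T}\lesssim1$. Then, for $v\in U_h^k$,
\[
\|\chi\star v\|_T\lesssim\|v\|_T,\qquad\|d(\chi\star v)\|_T\lesssim h_T^{-1}\|v\|_T+\|dv\|_T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be a smooth alternating function on $T^{k+1}$. The Whitney form with degrees of freedom $F(a_0,\dots,a_k)$ is
\[
w=\sum_{a_0,\dots,a_k}F(a_0,\dots,a_k)\,\lambda_{a_0}\,d\lambda_{a_1}\wedge\dots\wedge d\lambda_{a_k},
\]
where each $a_j$ runs over the nodes of $T$. Applying \eqref{eq:lip} in one variable at a time gives
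\begin{equation}\label{eq:tensor}
\|w\|_{\infty,T}\lesssim\|\nabla_1\cdots\nabla_kF\|_\infty,\qquad
\|dw\|_{\infty,T}\lesssim\|\nabla_0\nabla_1\cdots\nabla_kF\|_\infty .
\end{equation}

(1) For affine $u$, take $F=\frac1{k!}u(\bar x)(x_1-x_0,\dots,x_k-x_0)$, with $\bar x$ the barycenter of the $x_j$. Then \eqref{eq:tensor} gives the first bound, and $dI^ku=du$. For $k=n-1$ and $u\in[H^1(T)]^n$, let $u'$ be the affine field with the same facet means as $u$, cf.~\cite{AD}. Then $I^ku=I^ku'$ and $\nabla u'=\avg_T\nabla u$, while $\|u-u'\|_T\lesssim h_T|u|_{1,T}$ by affine scaling. The claim follows from the affine case.

(2) By \eqref{eq:lip}, we may replace each $\theta_j$ by its affine interpolant. By \eqref{eq:koszul}, the form $v$ corresponds to $F=\frac1{k!}v(x_0)(x_1-x_0,\dots,x_k-x_0)$. Differentiating $F$ in $j$ distinct variables among $x_1,\dots,x_k$ gives $O(h_T^{k-j}\|v\|_{\infty,T})$. A further derivative in $x_0$ gives $O(h_T^{k-j-1}\|v\|_{\infty,T}+h_T^{k-j}\|dv\|_{\infty,T})$. We now apply \eqref{eq:tensor} to $\chi F$ and use the product rule.
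\end{proof}

\subsection{Virtual element spaces of lowest order}\label{sub:vem}

Let $\mesh$ be a polytopal mesh whose cells and facets are topological balls, and let $\sub$ be a subtessellation of it with the same nodes. The cells need not be convex. The virtual element space of degree $k$ has one degree of freedom $v_\sigma$ for each $k$-dimensional entity of $\mesh$.

Following \cite{Christiansen,CCG2}, we realize the virtual functions on the subtessellation. Thus, $V_h^\bullet\subseteq U_h^\bullet$ is a subcomplex for which these degrees of freedom are unisolvent, and the trace on each entity is determined by the degrees of freedom on that entity. The associated interpolant $\Pi^k$ satisfies $\Pi^k=\Pi^kI^k$, and $d\Pi^k=\Pi^{k+1}d$ by Stokes' theorem. The degrees of freedom and the matrix of $d$ are those of \cite{BN}, but the functions inside the cells differ. As usual, the mass matrices may be replaced by spectrally equivalent ones.

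\begin{assumption}\label{ass:cells}
Each $K\in\mesh$ consists of at most $\gamma$ simplices, and $\|\Pi^ku\|_K\le\gamma\|u\|_K$ for all $u\in U_h^k$ and all $k$.
\end{assumption}

For finite elements, we have $\mesh=\sub$ and the assumption is void. For cells with a shape regular subtessellation, it holds by scaling for the locally harmonic forms of \cite{Christiansen}. We now verify it for two anisotropic families. In both, $\Pi^0$ is the identity on $U_h^0$ and $\Pi^n$ takes the cell mean, so only $0<k<n$ needs attention.

Let $K_0$ be a simple polygon with a triangulation by diagonals, for which we fix bounds on the shape regularity and on the number of triangles. On an affine image $K$ of $K_0$ in 2D, let $V_h^1(K)$ consist of the Raviart--Thomas fields with constant divergence. On a prism $K=K_0\times(0,\ell)$, we split each triangular prism into three tetrahedra. Each of these has a vertical edge and two horizontal edges parallel to different sides of the base triangle, so the angle condition holds for every $\ell$. Let $V_h^2(K)$ consist of the fields with constant divergence and with constant normal component on the top, on the bottom, and on the rectangle above each side and diagonal of $K_0$. Let $V_h^1(K)$ consist of the fields with curl in $V_h^2(K)$.

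\begin{lemma}[Polygons and prisms]\label{lem:cells}
These cells satisfy Assumption~\ref{ass:cells}, uniformly in the affine map and in $\ell>0$. On the prisms, we moreover have
\begin{equation}\label{eq:prism}
\|v\|_K^2\eqsim|K|\sum_{\dim\sigma=k}\bar v_\sigma^2+|K|\sum_{\dim\sigma=k+1}\diam(\sigma)^2\,\overline{dv}_\sigma^{\,2},\qquad v\in V_h^k(K),
\end{equation}
where $\sigma$ runs over the entities of $K$.
\end{lemma}

\begin{proof}
The triangles of $K_0$ form a tree. In both cases, the fluxes through all subfacets are therefore determined, one after another, by the fluxes through $\partial K$. On a prism, the degrees of freedom of $v\in V_h^1(K)$ determine $\crl v$, and then $v$, since there are no interior nodes. This shows unisolvence. It also shows that the simplicial degrees of freedom are bounded by a constant times the largest polytopal one.

In 2D, the field $u-\Pi^1u$ has zero normal trace, so on $K_0$ its norm is bounded by that of its divergence. The Piola transform and \eqref{eq:inverse} give $\|u-\Pi^1u\|_K\lesssim\diam(K)\|\dive u\|_K\lesssim\|u\|_K$.

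On a prism, all tetrahedra have comparable volumes. Write the right-hand side of \eqref{eq:prism} as $|K|m^2$. If $v=\Pi^ku$, then $m\lesssim\|u\|_{\infty,K}$ by \eqref{eq:inverse}. Both claims thus follow from $\|v\|_{\infty,K}\lesssim m$, which we now prove. Let $w:=\diam K_0$ and $\mu:=\min(\ell,w)w^{k-1}$. By scaling, the Whitney basis functions are $O(1/\mu)$. It therefore suffices to find $v'\in V_h^k(K)$ with $\|v'\|_{\infty,K}\lesssim m$ such that $v-v'$ has degrees of freedom $O(m\mu)$. We use Stokes' theorem in each of three cases.
\begin{itemize}
\item ($\ell\le w$) The vertical degrees of freedom are $O(m\mu)$, and so are the differences between corresponding ones on the top and bottom. Let $v'$ have the bottom values of $v$ on both top and bottom, and zero on vertical entities. For $k=2$, this is a constant field. For $k=1$, its curl is constant and $O(m/w)$, so \eqref{eq:edges} applies.
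\item ($\ell>w$, $k=1$) The values on horizontal edges are $O(mw)$, and those on vertical edges differ from one another by $O(mw)$. We take a constant vertical field.
\item ($\ell>w$, $k=2$) The top flux, the bottom flux, and the net flux are $O(mw^2)$. We take the horizontal, divergence-free field that is independent of the height and has the same flux as $v$ through all lateral facets but one.\qedhere
\end{itemize}
\end{proof}

If $\tau h^2\lesssim1$, the last sum in \eqref{eq:prism} can be dropped without changing the norm \eqref{eq:A} by more than a constant factor. On prisms, our results then also apply to the familiar stabilization by scaled degrees of freedom.

\section{Regular decomposition on anisotropic meshes}\label{sec:decomp}

In this section, we first draw two global conclusions from the angle condition. We then construct a Cl\'ement interpolant, estimate the remainder, and prove the decomposition.

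\subsection{The geometry of the mesh}

Any two points of $\bar\Omega$ are joined by a path in $\bar\Omega$ of length comparable to their distance. By \eqref{eq:lip}, $I^0$ therefore increases Lipschitz constants on $\bar\Omega$ by at most a constant factor. Applying this to the distance from an arbitrary node $a$ gives
\begin{equation}\label{eq:transport}
\sum_b\lambda_b(x)\,|b-a|\lesssim|x-a|,\qquad x\in\bar\Omega .
\end{equation}

\begin{lemma}[Nodes avoid elements]\label{lem:avoid}
Let $N_s$ be the set of points within distance $s$ of some node of $\sub$. Then $|T\cap N_s|\lesssim(s/h_T)|T|$ for all $T\in\sub$ and $s>0$.
\end{lemma}

\begin{proof}
Let $[b,b']$ be a longest edge of $T$. Since $|b-a|+|b'-a|\ge h_T$ for every node $a$, \eqref{eq:transport} gives $\min(\lambda_b,\lambda_{b'})\lesssim s/h_T$ on $T\cap N_s$. The part of $T$ on which a given barycentric coordinate is at most $\epsilon$ has measure at most $n\epsilon|T|$.
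\end{proof}

A short path can cross many thin elements, and Assumption~\ref{ass:mesh}(2) alone would let the diameter shrink at each crossing. The angle condition prevents this.

\begin{lemma}[Size function]\label{lem:size}
The function $r(x):=\min_{T\in\sub}\big(h_T+\dist(x,T)\big)$ is $1$-Lipschitz, and $r\le h_T\lesssim r$ on each $T\in\sub$.
\end{lemma}

\begin{proof}
Only the last inequality needs proof. Let $x\in T$, let $T_0$ attain the minimum in $r(x)$, and let $a$ be a node of $T_0$. There is a path in $\bar\Omega$ from $a$ to $x$ of length at most $s$, where $r(x)\le s\lesssim r(x)$. It yields a chain $T_0,\dots,T_m=T$ of successively touching simplices that all meet $\bar B(a,s)$. Let $L_l$ be the maximum of $s$ and the distances from $a$ to the nodes of $T_l$. Then $L_0=s$ and $L_l\eqsim\max(s,h_{T_l})$, so $L_{l+1}\lesssim L_l$. It suffices to bound the cardinality of
\[
J:=\{j\ge1:\ 2^js\le L_l<2^{j+1}s\text{ for some }l\},
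\]
since then $h_T\lesssim L_m\lesssim s$.

Let $\zeta$ be a fixed Lipschitz function with values in $[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(\frac12,4)$. Define
\[
f_j(y):=|y-a|\,\zeta\big(2^{-j}s^{-1}|y-a|\big),\qquad g_j:=I^0f_j .
\]
The $g_j$ are nonnegative and uniformly Lipschitz, and $\sum_jg_j(y)\lesssim|y-a|$ by \eqref{eq:transport}.

For $j\in J$, some $T_l$ contains a point $x'\in\bar B(a,s)$ and a node $b$ with $2^js\le|b-a|<2^{j+1}s$. The point $y:=x'+2^{-j}(b-x')$ satisfies $|y-a|\le4s$ and $\lambda_b(y)\ge2^{-j}$, so $g_j(y)\ge s$. By the Lipschitz bound, the integral of $g_j$ over $\Omega\cap B(a,5s)$ is $\gtrsim s^{n+1}$. The sum of all these integrals is $\lesssim s^{n+1}$, and hence $\#J\lesssim1$.
\end{proof}

The next lemma is the key estimate for edge elements. Let $T=[a,b,c,c']$ be a tetrahedron and $e=[a,b]$. For $0<\theta\le1$, we contract $T$ toward $e$ by setting
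\[
T_{e,\theta}:=[a,\ b,\ a+\theta(c-a),\ a+\theta(c'-a)]\subseteq T .
\]
This tetrahedron has volume $\theta^2|T|$ and lies within distance $\max(|e|,\theta h_T)$ of $a$. We abbreviate $T_e:=T_{e,|e|/h_T}$.

\begin{lemma}[Potentials near edges]\label{lem:potential}
Let $n=3$, and let $\omega$ be a union of tetrahedra with $h_T\eqsim\rho:=\diam\omega$. Let $g\ge0$ be piecewise constant and supported in $\omega$, and let $G(x):=\int g(y)|x-y|^{-2}\,dy$. Then
\[
\sum_{T\subseteq\omega}\sum_{e\subset T}|T|\,(\avg_{T_e}G)^2\lesssim\rho^2\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\mcM$ be the Hardy--Littlewood maximal operator, which is bounded on $L^2(\RR^3)$. On $\omega$, we have $G\lesssim\sum_sG_s$, where $s$ runs over $\rho,\rho/2,\rho/4,\dots$ and $G_s(x):=s\avg_{B(x,s)}g$. We consider two ranges of $s$.
\begin{itemize}
\item ($s\le|e|$) These terms sum to at most $2|e|\mcM g$. By Jensen's inequality,
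\[
|T|\,|e|^2(\avg_{T_e}\mcM g)^2\le\frac{|T|\,|e|^2}{|T_e|}\|\mcM g\|_T^2=h_T^2\|\mcM g\|_T^2 .
\]
The sum over $T$ and $e$ is $\lesssim\rho^2\|g\|^2$.
\item ($s>|e|$) Let $g_s$ equal $g$ on $N_{2s}$ and zero elsewhere, and let $\theta:=\min(1,s/h_T)$. For $x\in T_e$ and $y\in T_{e,\theta}$, we have $B(x,s)\subset B(a,2s)\subset B(y,3s)$. The middle ball lies in $N_{2s}$, so $G_s(x)\lesssim s\,\mcM g_s(y)$. Squaring and averaging over $y$ gives
\[
|T|\,\|G_s\|_{\infty,T_e}^2\lesssim s^2\theta^{-2}\|\mcM g_s\|_T^2\lesssim\rho^2\|\mcM g_s\|_T^2 .
\]
For fixed $s$, the sum over all $T$ and all $e$ with $|e|<s$ is thus $\lesssim\rho^2\|g_s\|^2$. Since $g$ is piecewise constant, Lemma~\ref{lem:avoid} gives $\|g_s\|^2\lesssim(s/\rho)\|g\|^2$.
\end{itemize}
As $\sum_s(s/\rho)^{1/2}\lesssim1$, Minkowski's inequality completes the proof.
\end{proof}

\subsection{A Cl\'ement interpolant on round patches}\label{sub:patches}

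Let $\rho:\bar\Omega\to(0,1]$ be $1$-Lipschitz and fix $\vartheta\in(0,\frac14]$. Choose a maximal family of points $z_i\in\bar\Omega$ such that the balls $B(z_i,\vartheta\rho_i/20)$ are disjoint, where $\rho_i:=\rho(z_i)$. Then the balls $B(z_i,\vartheta\rho_i/4)$ cover $\bar\Omega$, and the balls $B(z_i,\rho_i/2)$ have bounded overlap. There are smooth functions $\chi_i\ge0$, supported in $B(z_i,\vartheta\rho_i/2)$, with $\sum_i\chi_i=1$ on $\bar\Omega$ and $|\nabla^j\chi_i|\lesssim\rho_i^{-j}$ for $j\le2$.

Let $B_i:=B(z_i,\vartheta\rho_i)$. For $\vartheta$ small enough, depending only on $\Omega$, the uniform cone property provides a ball $D_i\subset\Omega\cap B(z_i,\rho_i/2)$ of radius $\vartheta\rho_i$ such that all segments from $D_i$ to $\Omega\cap B_i$ lie in $\Omega$. The patch $O_i$ is the union of these segments.

For essential boundary conditions, we extend all functions by zero and change the patches for which $B_i$ meets $\partial\Omega$. Here we choose $D_i\subset B(z_i,\rho_i/2)$ outside $\Omega$, such that the segments from $D_i$ to $B_i\setminus\bar\Omega$ avoid $\Omega$, and we set $O_i:=B(z_i,\rho_i/2)$.

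In all cases, $O_i$ is star-shaped with respect to $D_i$. The scaled Poincar\'e and Sobolev inequalities thus hold uniformly on $O_i$, and Lemma~\ref{lem:poincare} provides an operator $\mcK_i$. In the essential case, $\chi_i\mcK_iu$ vanishes outside $\Omega$ whenever $u$ does.

We now take $\rho=r$. Let $\omega_i$ be the union of the simplices that meet $B(z_i,r_i/2)$. By Lemma~\ref{lem:size}, these simplices satisfy $h_T\eqsim r_i\eqsim\diam\omega_i$, and each simplex belongs to boundedly many $\omega_i$. For $\psi\in W$, define
\begin{equation}\label{eq:clement}
c_i:=\avg_{D_i}\psi,\qquad\Psi_0:=\sum_i\chi_ic_i,\qquad\psi_h:=I^0\Psi_0,\qquad E_i:=|\psi|_{1,O_i}.
\end{equation}
Then $\psi_h\in W_h$, because $c_i=0$ on the changed patches, and $\sum_iE_i^2\lesssim|\psi|_1^2$.

\begin{lemma}[Cl\'ement interpolant]\label{lem:clement}
We have $\|\psi_h\|\lesssim\|\psi\|$ and
\[
\sum_T|T|\,\|\nabla\Psi_0\|_{\infty,T}^2+|\psi_h|_1^2+\|h^{-1}(\psi-\psi_h)\|^2\lesssim|\psi|_1^2 .
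\]
\end{lemma}

\begin{proof}
First, $\|\psi_h\|^2\lesssim\sum_i|\omega_i||c_i|^2\lesssim\|\psi\|^2$. Next, the Poincar\'e inequality gives $\|\psi-c_i\|_{O_i}\lesssim r_iE_i$, and hence $\|h^{-1}(\psi-\Psi_0)\|\lesssim|\psi|_1$.

If the supports of $\chi_i$ and $\chi_j$ meet in $\bar\Omega$, then $|O_i\cap O_j|\gtrsim r_i^n$, so $|c_i-c_j|\lesssim r_i^{1-n/2}(E_i+E_j)$. Since $\sum_i\nabla\chi_i=0$, we obtain
\[
\|\nabla\Psi_0\|_{\infty,T}^2\lesssim\sum_{i:\,T\subseteq\omega_i}r_i^{-n}E_i^2 .
\]
Multiplying by $|T|$, summing, and using $|\omega_i|\lesssim r_i^n$ bounds the first term. The other two follow from \eqref{eq:lip} and $\|\Psi_0-\psi_h\|_{\infty,T}\le h_T\|\nabla\Psi_0\|_{\infty,T}$.
\end{proof}

\subsection{The remainder}

\begin{lemma}[Discretizing a regular decomposition]\label{lem:core}
Let $0<k<n$, and let $v\in U_h^k$ satisfy $v=\psi+dp$ with $\psi\in W$ and $p\in V^{k-1}$. With $\psi_h$ from \eqref{eq:clement}, there exist $\tilde v\in U_h^k$ and $p_h\in U_h^{k-1}$ such that
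\[
v=\tilde v+I^k\psi_h+dp_h,\qquad\|h^{-1}\tilde v\|+\|d\tilde v\|\lesssim|\psi|_1 .
\]
If $r\lesssim t$ on the support of $\psi$ for some $t>0$, then $h\lesssim t$ on the supports of $\tilde v$ and $\psi_h$.
\end{lemma}

\begin{proof}
Any such decomposition has $d\tilde v=d\psi-d\psi_h$, which is bounded by Lemma~\ref{lem:clement}. We construct $\tilde v$ and bound $\|h^{-1}\tilde v\|$ in two cases.

\medskip\noindent\emph{Facet elements} ($k=n-1$).
Let $\tilde v:=I^k(\psi-\psi_h)$. The bound follows from Lemmas~\ref{lem:local}(1) and~\ref{lem:clement}. Since $d(v-I^k\psi)=dv-I^ndv=0$, exactness provides $p_h$.

\medskip\noindent\emph{Edge elements} ($k=1$, $n=3$).
We first change the potential. Let $q:=\crl v=\crl\psi$, and on $O_i$ let $\psi_i:=\mcK_iq$ and $\varphi_i:=\mcK_i(\psi-c_i)$. Then $\nabla\varphi_i=\psi-c_i-\psi_i$. From \eqref{eq:K} and the Poincar\'e and Sobolev inequalities, we obtain
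\begin{equation}\label{eq:phi}
r_i^{-2}\|\varphi_i\|_{O_i}+r_i^{-1}\|\nabla\varphi_i\|_{O_i}+\|\nabla^2\varphi_i\|_{O_i}+r_i^{-1/2}\|\varphi_i\|_{\infty,O_i}\lesssim E_i .
\end{equation}
Let $P:=p+\sum_i\chi_i\varphi_i\in V^0$ and $\Psi:=v-\nabla P=\psi-\nabla\sum_i\chi_i\varphi_i$. Then $|\Psi|_1\lesssim|\psi|_1$ by \eqref{eq:phi}, and
\[
\Psi=\Psi_0+\Psi_1+\Psi_2,\qquad\Psi_1:=\sum_i\chi_i\psi_i,\qquad\Psi_2:=-\sum_i\varphi_i\nabla\chi_i .
\]
On each tetrahedron, $\nabla v$ is skew-symmetric, so $|\nabla^2P|\le|\nabla\Psi|$. Thus $P$ is piecewise $H^2$. It also lies in $H^1(\Omega)$, and the tetrahedra around each node are connected through facets, so $P$ is continuous on $\bar\Omega$. We may therefore set
\[
p_h:=I^0P,\qquad\tilde v:=v-\nabla p_h-I^1\psi_h .
\]

Fix $T$ and an edge $e=[a,b]$ of $T$. The functional $P\mapsto P(b)-P(a)-(b-a)\cdot\avg_{T_e}\nabla P$ is invariant under affine changes of variables and vanishes on affine functions. The Bramble--Hilbert lemma on the reference tetrahedron bounds it by a constant times
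\[
\diam(T_e)^2\,|T_e|^{-1/2}\|\nabla^2P\|_{T_e}\lesssim|e|\,h_T|T|^{-1/2}|\Psi|_{1,T}.
\]
By \eqref{eq:koszul}, we also have $|\bar v_e-t_e\cdot\avg_{T_e}v|\lesssim h_T\|q\|_{\infty,T}\lesssim h_T|T|^{-1/2}|\Psi|_{1,T}$. Finally, the mean of $\psi_h$ on $e$ differs from $\avg_{T_e}\Psi_0$ by at most $h_T\|\nabla\Psi_0\|_{\infty,T}$. Together, these estimates give
\begin{equation}\label{eq:moment}
\frac{|\tilde v_e|}{h_T|e|}\lesssim|T|^{-1/2}|\Psi|_{1,T}+\|\nabla\Psi_0\|_{\infty,T}+h_T^{-1}\avg_{T_e}|\Psi_1|+h_T^{-1}\|\Psi_2\|_{\infty,T}.
\end{equation}

We square \eqref{eq:moment}, multiply by $|T|$, and sum over $T$ and $e$. The first two terms contribute $\lesssim|\psi|_1^2$, by the bound on $\Psi$ and Lemma~\ref{lem:clement}. For the third, we use the pointwise bound in \eqref{eq:K} and apply Lemma~\ref{lem:potential} to the restriction of $|q|$ to each $\omega_i$. This gives $\sum_i\|q\|_{\omega_i}^2\lesssim|\psi|_1^2$. By \eqref{eq:phi}, the last term contributes $\lesssim\sum_i|\omega_i|r_i^{-3}E_i^2\lesssim|\psi|_1^2$. The bound on $\|h^{-1}\tilde v\|$ now follows from \eqref{eq:edges}.

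\medskip
In both cases, $\tilde v$ and $\psi_h$ vanish on $T$ if $\psi$ vanishes on all $O_i$ with $T\subseteq\omega_i$. Since $r\eqsim h_T$ on these patches, the statement on the supports follows.
\end{proof}

\subsection{The main result}

\begin{theorem}[Anisotropic regular decomposition]\label{thm:decomp}
Let Assumption~\ref{ass:mesh} hold, let $0<k<n$, and let $\tau>0$. For each $v\in U_h^k$, there exist $\tilde v\in U_h^k$, $\psi_h\in W_h$, and $p_h\in U_h^{k-1}$ such that
\begin{equation}\label{eq:decomp}
v=\tilde v+I^k\psi_h+dp_h,\qquad
\|\tilde v\|_*^2+\|\psi_h\|_W^2+\tau\|p_h\|_{V^{k-1}}^2\lesssim\|v\|_A^2 .
\end{equation}
The constant depends only on $\Omega$ and $\gamma$.
\end{theorem}

\begin{proof}
We first bound $\tilde v$ and $\psi_h$. For $\tau\le1$, this follows from Lemmas~\ref{lem:cont}, \ref{lem:clement}, and~\ref{lem:core}, since $h\le1$.

For $\tau>1$, let $t:=\tau^{-1/2}$. We separate the elements that are larger than $t$ by defining
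\[
\theta:=\min\big(1,\max(0,2-r/t)\big),\qquad\chi:=\frac1{k+1}\sum_{j=0}^k\theta(x_j),\qquad v':=\chi\star v .
\]
On each simplex, either $\theta$ is constant or $h_T\eqsim t$. Hence $\|v'\|_A\lesssim\|v\|_A$ by Lemma~\ref{lem:local}(2). We have $h\ge t$ on the support of $v-v'$, so $\|v-v'\|_*\lesssim\|v\|_A$, and we include this part in $\tilde v$. On the support of $v'$, we have $r\lesssim t$.

Next, we use the patches of Section~\ref{sub:patches} with the constant size function $\rho=t$. Then $v'=\psi+dp$, where
\[
p:=\sum_i\chi_i\mcK_iv'\in V^{k-1},\qquad
\psi:=\sum_i\big(\chi_i\mcK_idv'-d\chi_i\wedge\mcK_iv'\big)\in W .
\]
By \eqref{eq:K}, $t^{-1}\|\psi\|+|\psi|_1\lesssim\|v'\|_A$. The support of $\psi$ lies within distance $t$ of that of $v'$, so $r\lesssim t$ there. We apply Lemma~\ref{lem:core} to $v'$. The resulting remainder and nodal field are supported where $\tau h^2\lesssim1$, so Lemmas~\ref{lem:clement} and~\ref{lem:core} give the required bounds.

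It remains to bound $p_h$, for any $\tau$. Lemma~\ref{lem:local}(1) shows that
\begin{equation}\label{eq:transfer}
\|I^k\phi\|_A\lesssim\|\phi\|_W,\qquad\phi\in W_h ,
\end{equation}
and so $\tau\|dp_h\|^2\lesssim\|v\|_A^2$ by the triangle inequality. We conclude by changing $p_h$, without changing $dp_h$, so that $\|p_h\|\lesssim\|dp_h\|$. For $k=1$, this is the Poincar\'e or Friedrichs inequality. For $k=2$, Lemmas~\ref{lem:cont}, \ref{lem:clement}, and~\ref{lem:core} give $p_h=\tilde p+I^1\phi_h+\nabla u_h$ with $\|\tilde p\|+\|\phi_h\|_1\lesssim\|dp_h\|$. We replace $p_h$ by $\tilde p+I^1\phi_h$.
\end{proof}

\section{Auxiliary space preconditioning}\label{sec:precond}

On a shape regular mesh, the norm $\|\cdot\|_*$ is equivalent to a diagonal one, which is why Jacobi smoothing suffices there. In this section, we find substitutes for anisotropic meshes.

\subsection{Abstract framework}

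Let $A:V_h^k\to(V_h^k)'$ be the operator associated with \eqref{eq:A}. We use the auxiliary space lemma in the following form.

\begin{lemma}[Auxiliary space preconditioner \cite{HX,Xu}]\label{lem:aux}
Let $X_j$ be finitely many Hilbert spaces with Riesz maps $A_j$ and linear transfer operators $\pi_j:X_j\to V_h^k$. Suppose that:
\begin{enumerate}
\item $\|\sum_j\pi_jx_j\|_A^2\le c_1\sum_j\|x_j\|_{X_j}^2$ for all $x_j\in X_j$.
\item Each $v\in V_h^k$ can be written as $v=\sum_j\pi_jx_j$ with $\sum_j\|x_j\|_{X_j}^2\le c_0\|v\|_A^2$.
\end{enumerate}
Then, for $B:=\sum_j\pi_jA_j^{-1}\pi_j^*$, the spectrum of $BA$ lies in $[c_0^{-1},c_1]$.
\end{lemma}

Let $A_W$ be the Riesz map of $(W_h,\|\cdot\|_W)$. It consists of $n$ copies of a scalar nodal operator. Given smoothers $R_\tau^k$, we define the preconditioners recursively by
\begin{equation}\label{eq:B}
B_\tau^k:=R_\tau^k+\Pi^kA_W^{-1}(\Pi^k)^*+\tau^{-1}\,d\,B_1^{k-1}d^*,\qquad0<k<n,
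\end{equation}
where $B_1^0$ is the inverse of the $H^1$ Riesz map on $V_h^0$.

\subsection{A geometric block smoother}

Fix $\delta\in(0,\frac14]$. We take the points $z_i$ and the partition of unity from the first paragraph of Section~\ref{sub:patches}, with $\rho=r$ and $\vartheta=\delta$. We denote this partition of unity by $\eta_i$ and set $Q_i:=\bar B(z_i,\delta r_i)$.

For a multiset $\alpha=\{i_0,\dots,i_k\}$, the \emph{block} $\alpha$ consists of the $k$-simplices that can be written as $[a_0,\dots,a_k]$ with $a_j\in Q_{i_j}$. For edge elements, a block thus collects the edges that run from one small ball to another. Let $V_\alpha\subseteq V_h^k$ be spanned by the basis functions of those entities of $\mesh$ that contain a simplex of the block. With $\iota_\alpha$ the inclusion, the smoother is
\begin{equation}\label{eq:R}
R_\tau^k:=\sum_\alpha\iota_\alpha(\iota_\alpha^*A\iota_\alpha)^{-1}\iota_\alpha^* .
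\end{equation}

\begin{theorem}\label{thm:block}
Let Assumptions~\ref{ass:mesh} and~\ref{ass:cells} hold, let $0<k<n$, and let $B_\tau^k$ be given by \eqref{eq:B} and \eqref{eq:R}. Then the spectrum of $B_\tau^kA$ lies in $[C^{-1},C]$, where $C$ depends only on $\Omega$, $\gamma$, and $\delta$. In particular, $\kappa(B_\tau^kA)$ is bounded independently of the mesh size, the aspect ratios, and $\tau>0$.
\end{theorem}

\begin{proof}
We use induction on $k$. The auxiliary spaces are the $(V_\alpha,\|\cdot\|_A)$, the nodal space $W_h$, and $V_h^{k-1}$ with Riesz map $\tau(B_1^{k-1})^{-1}$. The squared norm of the last space is equivalent to $\tau\|\cdot\|_{V^{k-1}}^2$, by definition for $k=1$ and by induction for $k=2$. By Assumption~\ref{ass:cells} and the commuting property, the interpolants $\Pi^\bullet$ are bounded on $U_h^\bullet$ in the norms $\|\cdot\|_A$ and $\|\cdot\|_{V^\bullet}$. We check the two conditions of Lemma~\ref{lem:aux}.

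(1) A cell meets boundedly many $Q_i$, so boundedly many $V_\alpha$ are nonzero on it. Hence $\|\sum_\alpha v_\alpha\|_A^2\lesssim\sum_\alpha\|v_\alpha\|_A^2$ for $v_\alpha\in V_\alpha$. The transfer $\Pi^k=\Pi^kI^k$ is continuous by \eqref{eq:transfer}, and $\|dp\|_A^2=\tau\|dp\|^2$.

(2) Given $v\in V_h^k$, we apply $\Pi^k$ to \eqref{eq:decomp} and obtain
\begin{equation}\label{eq:vemdecomp}
v=\Pi^k\tilde v+\Pi^k\psi_h+d\,\Pi^{k-1}p_h .
\end{equation}
Only the first term remains to be split. Let $\chi_\alpha$ be the sum of $\eta_{i_0}(x_0)\cdots\eta_{i_k}(x_k)$ over the distinct orderings of $\alpha$. These functions are symmetric and sum to one. Thus $v_\alpha:=\Pi^k(\chi_\alpha\star\tilde v)$ lies in $V_\alpha$, and $\sum_\alpha v_\alpha=\Pi^k\tilde v$. On each simplex, boundedly many $\chi_\alpha$ are nonzero, and Lemma~\ref{lem:local}(2) applies to each of them. Therefore
\[
\sum_\alpha\|v_\alpha\|_A^2\lesssim\sum_\alpha\|\chi_\alpha\star\tilde v\|_A^2\lesssim\|\tilde v\|_*^2\lesssim\|v\|_A^2 .\qedhere
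\]
\end{proof}

On a shape regular mesh and for small $\delta$, each $Q_i$ contains at most one node, and \eqref{eq:R} is a weighted Jacobi smoother. In general, the blocks can be large, but they are lower-dimensional. We state this for finite elements.

\begin{lemma}[Structure of the blocks]\label{lem:blocks}
Let $\mesh=\sub$, and let $\delta$ be sufficiently small, depending on $\Omega$ and $\gamma$. Each block is of one of the following types.
\begin{enumerate}
\item[(a)] All its simplices cross a hyperplane that contains no node. Its matrix has the sparsity of a finite element matrix on the $(n-1)$-dimensional cross-section of the mesh.
\item[(b)] Its matrix is diagonal.
\item[(c)] We have $n=3$ and $k=1$. Its edges are coupled only through the triangles of a subcomplex of $\sub$ of dimension at most two, which is spanned by the nodes in $Q_{i_0}\cup Q_{i_1}$.
\end{enumerate}
\end{lemma}

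\begin{proof}
Let $Q$ be the union of the balls of a nonempty block. Their radii are comparable. Project $Q$ onto the line through two of its points at maximal distance. If the projection is disconnected, then a hyperplane without nodes avoids $Q$ and has balls on both sides. Each simplex of the block crosses it. Two of them are coupled only if they lie in a common element, which gives (a).

Otherwise, $\diam Q\lesssim\delta r_{i_0}$. By Lemma~\ref{lem:size}, no element has all its nodes in $Q$ if $\delta$ is small. For $k=n-1$, no element then contains two facets of the block, which gives (b). For $k=1$ and $n=3$, two edges of the block in a common tetrahedron span a triangle, which gives (c).
\end{proof}

Blocks of type (a) are line solves in 2D and plane solves in 3D. In 2D they are tridiagonal. In 3D, nested dissection factorizes a block with $m$ unknowns in $O(m^{3/2})$ operations and applies its inverse in $O(m\log m)$ \cite{LRT}. The same holds for type (c) if the subcomplex is planar. It may also branch, and we claim no such cost bound in that case.

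\subsection{Flat meshes: reduction to scalar problems}

In each simplex $T$, we fix a shortest edge $[a,b]$ and denote its length by $\ell_T$. We call $\sub$ \emph{flat} if all other edges of $T$ have length at least $h_T/\gamma$, for every $T$. Every mesh in 2D is flat. In 3D, this covers boundary layers and stratified grids over shape regular surface meshes, with arbitrary ratios between the thicknesses of thin layers.

Boon and Nilsson \cite{BN} observed that the scaled VEM stabilization term is a smoother on regular meshes. On flat meshes, it needs one more sum. We define
\begin{equation}\label{eq:S}
s_T(v):=|T|\sum_\sigma\bar v_\sigma^2+|T|\sum_\varrho\bigg(\frac{v_{[a,\varrho]}-v_{[b,\varrho]}}{\ell_Th_T^{k-1}}\bigg)^2,\qquad
\langle Sv,v\rangle:=\sum_T(\tau+h_T^{-2})\,s_T(v).
\end{equation}
Here $\sigma$ runs over the $k$-faces of $T$, and $\varrho$ over the $(k-1)$-faces that contain neither $a$ nor $b$. The matrix $S$ is symmetric and diagonally dominant (SDD). For $k=n-1$, each facet is coupled to at most two others, so $S$ splits into tridiagonal and cyclic tridiagonal blocks.

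\begin{lemma}[Flat simplices]\label{lem:flat}
Let $\sub$ be flat and $0<k<n$. For $v\in U_h^k$ and $T\in\sub$,
\begin{equation}\label{eq:flat}
\|dv\|_{\infty,T}\eqsim\max_{\sigma'}|\overline{dv}_{\sigma'}|,\qquad
\|v\|_{\infty,T}\eqsim\max_\sigma|\bar v_\sigma|+h_T\max_{\sigma'}|\overline{dv}_{\sigma'}|,
\end{equation}
where $\sigma'$ runs over the $(k+1)$-faces of $T$. Moreover, $s_T(v)\eqsim\|v\|_T^2$ and $\langle Sv,v\rangle\eqsim\|v\|_*^2$.
\end{lemma}

\begin{proof}
The angle condition gives
\begin{equation}\label{eq:gradients}
|\nabla\lambda_a|+|\nabla\lambda_b|\lesssim\ell_T^{-1},\qquad|\nabla\lambda_c|\lesssim h_T^{-1}\quad\text{for }c\ne a,b .
\end{equation}
The vectors $(b-a)/\ell_T$ and $(c-a)/h_T$ thus form a bounded basis with bounded dual basis, and likewise with $a$ and $b$ exchanged. This has two consequences. First, a $j$-face has measure $\eqsim\ell_Th_T^{j-1}$ if it contains $[a,b]$, and $\eqsim h_T^j$ otherwise. Second, the norm of a constant $j$-form is equivalent to the largest absolute value of its means over the $j$-faces.

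The latter gives the first relation in \eqref{eq:flat} and, with \eqref{eq:koszul}, the upper bound on $\|v\|_{\infty,T}$. The lower bound follows from \eqref{eq:inverse}, since every face of dimension at least two has diameter $\eqsim h_T$.

We next apply Stokes' theorem. If $\sigma'$ does not contain $[a,b]$, then $h_T|\overline{dv}_{\sigma'}|\lesssim\max_\sigma|\bar v_\sigma|$. If $\sigma'=[a,b,\varrho]$, then $|\sigma'|\eqsim\ell_Th_T^k$ and
\[
(dv)_{\sigma'}=v_{[b,\varrho]}-v_{[a,\varrho]}+O\big(\ell_Th_T^{k-1}\max_\sigma|\bar v_\sigma|\big).
\]
Hence $s_T(v)\eqsim\|v\|_T^2$. Finally, \eqref{eq:flat} gives $\|dv\|_T\lesssim h_T^{-1}\|v\|_T$, which proves the last claim.
\end{proof}

\begin{theorem}\label{thm:flat}
Let Assumptions~\ref{ass:mesh} and~\ref{ass:cells} hold, let $\sub$ be flat, and let $0<k<n$. Make either of the following choices at each level of \eqref{eq:B}:
\begin{enumerate}
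\item The smoother is $R_\tau^k:=\Pi^kS^{-1}(\Pi^k)^*$.
\item The smoother is $R_\tau^k:=\operatorname{diag}(A)^{-1}$, and $W_h$ is replaced by the space $W_h^+\subset W$ of continuous vector fields of degree $k+1$ on $\sub$.
\end{enumerate}
Then, for all $\tau>0$, the spectrum of $B_\tau^kA$ lies in $[C^{-1},C]$, where $C$ depends only on $\Omega$ and $\gamma$.
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:block}. For (1), we replace the blocks by the single auxiliary space $U_h^k$, with Riesz map $S$ and transfer operator $\Pi^k$. Both conditions of Lemma~\ref{lem:aux} then follow from Lemma~\ref{lem:flat} and \eqref{eq:vemdecomp}.

For (2), the Jacobi smoother satisfies the first condition because each cell has boundedly many degrees of freedom. For $\phi\in W_h^+$, \eqref{eq:flat} gives
\[
\|dI^k\phi\|_{\infty,T}\lesssim\|\nabla\phi\|_{\infty,T},\qquad
\|I^k\phi\|_{\infty,T}\lesssim\|\phi\|_{\infty,T}+h_T\|\nabla\phi\|_{\infty,T},
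\]
so \eqref{eq:transfer} holds on $W_h^+$. It remains to split the remainder $u:=\tilde v$ in \eqref{eq:vemdecomp}.

Call a $k$-simplex \emph{minor} if it contains the chosen shortest edge of every element to which it belongs, and \emph{major} otherwise. Let $\vec\sigma$ be $|\sigma|$ times the unit tangent or normal that defines $u_\sigma$. Let $\beta_\sigma$ be the multiple of $\prod_{c\in\sigma}\lambda_c$ with mean one on $\sigma$. It vanishes on all other $k$-simplices. With $w_\sigma$ the Whitney basis functions, we therefore have
\[
u=I^k\phi+\sum_{\sigma\text{ minor}}u_\sigma w_\sigma,\qquad
\phi:=\sum_{\sigma\text{ major}}\beta_\sigma y_\sigma\in W_h^+,\qquad
y_\sigma:=u_\sigma\frac{\vec\sigma}{|\sigma|^2}.
\]

Minor simplices do not occur in the second sum of $s_T$, so
\[
\sum_{\sigma\text{ minor}}\|u_\sigma w_\sigma\|_A^2\lesssim\langle Su,u\rangle .
\]
Each $\Pi^kw_\sigma$ is zero or, up to sign, a basis function of $V_h^k$, and each basis function arises boundedly often. The minor part is thus stable in the Jacobi norm.

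For the major part, we claim that
\begin{equation}\label{eq:bubble}
\|\phi\|_T^2+h_T^2|\phi|_{1,T}^2\lesssim s_T(u).
\end{equation}
The first term is bounded because $|y_\sigma|=|\bar u_\sigma|$. For the second, suppose first that a major face $\sigma$ of $T$ contains $[a,b]$. Then $|\sigma|\eqsim h_{T'}^k\eqsim h_T^k$ for some element $T'\supset\sigma$. Hence $\ell_T\eqsim h_T$, and the claim follows from \eqref{eq:gradients}.

Otherwise, the terms of $\phi|_T$ that involve $\lambda_a$ or $\lambda_b$ come in pairs. Each pair is a fixed multiple of $\prod_{c\in\varrho}\lambda_c$ times
\[
\lambda_ay_{[a,\varrho]}+\lambda_by_{[b,\varrho]}=(\lambda_a+\lambda_b)\,y_{[a,\varrho]}+\lambda_b\big(y_{[b,\varrho]}-y_{[a,\varrho]}\big).
\]
By \eqref{eq:gradients}, $|\nabla(\lambda_a+\lambda_b)|\lesssim h_T^{-1}$, so only the last term can have a large gradient. The vectors $\vec\sigma$ of $[a,\varrho]$ and $[b,\varrho]$ have length $\eqsim h_T^k$ and differ by $O(\ell_Th_T^{k-1})$. Therefore
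\[
\frac{h_T}{\ell_T}\,\big|y_{[b,\varrho]}-y_{[a,\varrho]}\big|\lesssim\frac{|u_{[a,\varrho]}-u_{[b,\varrho]}|}{\ell_Th_T^{k-1}}+|\bar u_{[a,\varrho]}|,
\]
which proves \eqref{eq:bubble}. It follows that $\|\phi\|_W^2\lesssim\langle Su,u\rangle\lesssim\|v\|_A^2$. We use $\psi_h+\phi$ as the nodal component.
\end{proof}

\begin{corollary}[Nearly linear cost]\label{cor:cost}
Let Assumptions~\ref{ass:mesh} and~\ref{ass:cells} hold, and let $\sub$ be flat with $N$ simplices. For every $\tau>0$ and $0<\varepsilon\le\frac12$, a randomized algorithm solves the facet and edge systems to relative error $\varepsilon$ in $\|\cdot\|_A$ with high probability, using $O(N\log^cN\log(1/\varepsilon))$ arithmetic operations. Here $c$ is an absolute constant.
\end{corollary}

\begin{proof}
For a scalar linear function $u$, the angle condition gives
\[
|u|_{1,T}^2\eqsim|T|\sum_{[a,b]\subset T}\frac{|u(a)-u(b)|^2}{|a-b|^2},
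\]
where the sum runs over all edges, and $\|u\|_T^2\eqsim|T|\sum_au(a)^2$. The nodal operators are thus spectrally equivalent to SDD matrices, cf.~\cite{BHV}. The preconditioner of Theorem~\ref{thm:flat}(1) then involves at most nine SDD matrices, each with $O(N)$ nonzero entries. Spectrally equivalent inverses of such matrices can be built and applied in $O(N\log^cN)$ operations \cite{ST,KS}. We use the resulting operator in the conjugate gradient method.
\end{proof}

\begin{remark}[Needles]
The transfer from $W_h^+$ is not locally bounded without flatness. The tetrahedron with nodes $(\pm\epsilon,0,0)$ and $(0,\pm\epsilon,1)$ satisfies the angle condition uniformly for $\epsilon\le1$. On it, $\phi=(0,0,x_1x_2)$ has $|\nabla\phi|\le\epsilon$. The circulation of $\phi$ along the four long edges is $2\epsilon^2/3$, and this cycle has vector area $(0,0,2\epsilon^2)$. The third component of $\crl I^1\phi$ therefore equals $1/3$.
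\end{remark}

\section{An aspect ratio test}\label{sec:test}

We finally show, by an explicit example, that linear nodal fields cannot be combined with a smoother of bounded block size and overlap. We consider the $H^{\dive}$ projection problem with $\tau=1$ on the unit square, with either type of boundary condition.

The diagonals divide the square into four triangles $\Delta_1,\dots,\Delta_4$, numbered cyclically. Fix an integer $M\ge2$. In each $\Delta_j$, we draw the \emph{contours} obtained by shrinking $\partial\Delta_j$ toward the centroid by the factors $1-i/(2M)$, $i=0,\dots,M$. We then join corresponding corners of consecutive contours. The resulting mesh consists of four triangles and $12M$ trapezoids.

All cells are strictly convex and have diameter $\eqsim1$, and the aspect ratio $\max_K\diam(K)^2/|K|$ is $\eqsim M$. A diagonal splits each trapezoid into two triangles, in each of which a short and a long side meet at an angle independent of $M$. By Lemma~\ref{lem:cells}, Assumptions~\ref{ass:mesh} and~\ref{ass:cells} hold uniformly in $M$. Theorems~\ref{thm:block} and~\ref{thm:flat} thus apply.

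\begin{theorem}\label{thm:lower}
On this mesh, let $R$ be an additive block Jacobi smoother for $A$. Suppose that each block has at most $L$ degrees of freedom, and that each degree of freedom lies in at least one and at most $\nu$ blocks. Let $C_W$ and $C_0$ be any symmetric positive semidefinite operators from $W_h'$ to $W_h$ and from $(V_h^0)'$ to $V_h^0$. Then
\[
B:=R+\Pi^1C_W(\Pi^1)^*+\crl\,C_0\crl^*\qquad\text{satisfies}\qquad\kappa(BA)\gtrsim\frac M{\nu L}.
\]
\end{theorem}

\begin{proof}
We may assume that $L<M$. Let $q:=(-1)^j$ on $\Delta_j$, which is the classical spurious pressure at a singular vertex \cite{SV}. Define $g(v):=(q,\dive v)$. This functional involves only the fluxes through the eight sides of the $\Delta_j$, and it vanishes on curls.

We claim that $g$ also vanishes on $\Pi^1W_h$. A nodal field is linear on each of the eight sides, so it suffices to consider continuous fields that are linear on each $\Delta_j$. Let $u$ be a component of such a field. By pairing neighboring triangles in the two possible ways, we see that $\sum_j(-1)^j\nabla u|_{\Delta_j}$ is normal to both diagonals, and hence zero. The $\Delta_j$ have equal areas, so the claim follows. Consequently,
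\[
\langle g,Bg\rangle=\langle g,Rg\rangle=\sum_{\text{blocks}}\ \sup_{v\text{ in the block}}\frac{g(v)^2}{\|v\|_A^2}.
\]

At most $8\nu$ terms are nonzero. Let $v$ belong to one block. In each $\Delta_j$, one of the contours $i=0,\dots,L$ carries no degree of freedom of this block, so $\dive v$ has zero integral inside it. The part of $\Delta_j$ outside this contour has area at most $|\Delta_j|L/M$. Hence $g(v)^2\le(L/M)\|\dive v\|^2$, and $\langle g,Bg\rangle\le8\nu L/M$.

Now let $v_0$ be a Raviart--Thomas field on the four triangles with $\dive v_0=q$ and zero normal trace on the boundary. It lies in $V_h^1$ and is independent of $M$, so $\langle g,A^{-1}g\rangle\ge g(v_0)^2/\|v_0\|_A^2\gtrsim1$. Thus $\lambda_{\min}(BA)\lesssim\nu L/M$. Finally, $RA$ is a sum of $A$-orthogonal projections, so $\lambda_{\max}(BA)\ge1$.
\end{proof}

\begin{remark}
The proof uses the transfer operators only through edge traces, and the mass matrix only through the bound $(v_0,v_0)_h\lesssim1$. It therefore applies to the spaces of \cite{BN} with any positive definite mass matrix that satisfies this bound. One example is the projection onto constants combined with the stabilization $\diam(K)\sum_F\|(v-\avg_Kv)\cdot\vec n\|_F^2$, which contributes $O(1/M)$ per trapezoid for $v=v_0$. The case $L=\nu=1$ is the additive preconditioner tested in \cite{BN}. The proof also applies to Raviart--Thomas elements on the subtessellation.
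\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that nodal auxiliary space preconditioning does not require shape regularity. Under the maximum angle condition and with locally comparable diameters, lowest order facet and edge elements admit a uniformly stable regular decomposition. A geometric block smoother turns it into a preconditioner that is robust in the mesh size, the aspect ratios, and the constant weight of the mass term. On flat meshes, one diagonally dominant matrix or a nodal space of higher degree can take the place of the blocks. The same holds for virtual elements that satisfy Assumption~\ref{ass:cells}. The counterexample shows that the robustness observed in \cite{BN} for one thin layer does not persist for the unmodified additive preconditioner.

Several questions remain. Our second mesh condition excludes tiny cells next to large ones, such as the corner pieces created by cutting a background mesh. For needle-shaped elements, we have bounded the condition number but not proven nearly linear cost. Finally, this work is purely theoretical. The size of the constants, and the behavior of algebraic multigrid on the quadratic auxiliary problem, should be examined numerically.

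\end{document}
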